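\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Sparse L\'evy Graphs and the Arrhenius Law:\\
Sharp Worst-Case Rates for Lipschitz Multimodal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case spectral gap of nonlocal Wasserstein dynamics on a sparse L\'evy graph that is sampled once, without knowledge of the target. The graph has mesh size $h$ in dimension $d\ge2$, L\'evy exponent $\alpha\in(0,2)$, and about $m$ independently sampled edges per node. The targets are all Gibbs distributions with an $L$-Lipschitz potential, so barriers may have height of order $L$. Let $L_*=(mh^{\alpha-d})^{1/(2d)}$. For $1\le L\le L_*/\log^2(1/h)$ and small $h$, the smallest gap among these targets is of order
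\[
K^{d-1}L^{-d},\qquad
K=\min\bigl\{L,\ 1+\log m+(m(Lh)^\alpha)^{1/(d+\alpha)}\bigr\},
\]
with any prescribed probability less than one and with constants independent of $h$, $m$ and $L$. In the same range, for fixed $m$, the nonlinear first-order flow has worst-case mixing time of order $L^d$, taken over all targets and all positive initial densities. For fixed $m$ the range is optimal up to logarithms, since the worst-case gap decays exponentially in $L$ beyond it. All rates are in continuous time. For the damped Hamiltonian flow, they identify the optimal damping and rate near equilibrium.
\end{abstract}

\section{Introduction}
A sampler for a multimodal distribution has to move mass between regions separated by valleys of low probability. Local dynamics does this at an Arrhenius rate, which is exponentially small in the barrier height~\cite{HS}. The Wasserstein gradient flow of the Kullback--Leibler (KL) divergence has the same limitation~\cite{McB}. Known remedies change the mechanism of transport. They include tempering~\cite{Son}, birth--death dynamics~\cite{LLN}, and heavy-tailed proposals. For the last of these, Guan and Krone~\cite{GK} proved polynomial spectral gaps when the target consists of log-concave pieces and a fresh jump is proposed at every step.

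Jumps can also be built into the transport geometry~\cite{Maas,Mielke,CHLZ,Erbar}, and this geometry supports inertial dynamics~\cite{ZLZL}. Recently, Zheng, Gao and Duan~\cite{ZGD} proposed to evolve a density on a sparse graph whose long edges are drawn once from a L\'evy kernel and then kept fixed. They expressed the optimal damping and the local convergence rate through a spectral gap $\lambda_1$, which they evaluated numerically. Their sparsification estimate has constants that depend on the grid. Their analysis therefore leaves open the question that motivates the method: do a few fixed L\'evy edges per node remove the exponential dependence on the barrier?

Existing theory does not answer this question. Spectral sparsification~\cite{SS} approximates one given quadratic form. Transferring the approximation to a new target costs the ratio of its largest and smallest values, which is again an Arrhenius factor. The results on long-range percolation in~\cite{Berger,BBY,CS,MS} concern random walk without a potential. Global convergence of nonlinear Fokker--Planck equations on graphs is known~\cite{CHLT,CLZ}, but the rates obtained there depend on the size of the graph and on the initial density.

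In this paper, we answer the question for independently sampled edges and $L$-Lipschitz potentials. No assumption is made on the number, shape or position of the modes, and the target may be chosen after the graph. There are three main results. First, for $L\le L_*/\log^2(1/h)$, we find the worst-case gap up to constants for every budget, from bounded mean degree to the complete graph. It is always polynomial in $L$, and it rises from $L^{-d}$ to $L^{-1}$ through two different intermediate regimes. Second, in the same range, the nonlinear first-order flow mixes from every positive initial density in time $O(L^d)$, and this is sharp for a fixed budget. From a warm start it converges at a rate comparable to $\lambda_1$ on any connected graph. Third, for a fixed budget, exponential slowdown returns once $L$ exceeds a multiple of $L_*\log(1/h)$.

Section~\ref{sec:setting} describes the graph and the dynamics. Section~\ref{sec:conv} states the results, and Section~\ref{sec:concl} discusses their scope. The proofs are given in Appendix~\ref{app}.

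\section{Sparse L\'evy Graphs and Nonlocal Dynamics}\label{sec:setting}

\subsection{Preliminaries}
Fix $d\ge2$ and $\alpha\in(0,2)$. Let $n$ be a power of two, $h=1/n$ and $N=n^d$. The node set $\V$ consists of the centers of the $N$ cubes of side $h$ that tile $[0,1]^d$. The L\'evy weights $\nu_{xy}=h^d|x-y|^{-d-\alpha}$ satisfy
\begin{equation}\label{eq:nu}
\nu_{xy}\ge c/N,\qquad \sum_{y\ne x}\nu_{xy}\le Cn^\alpha,\qquad
\sum_{y\ne x}\nu_{xy}|x-y|^2\le C.
\end{equation}
The target is the probability vector $\pi_x\propto e^{-V_x}$. We write $V\in\Lip(L)$ if $|V_x-V_y|\le L|x-y|$ for all nodes $x,y$.

The logarithmic mean $\theta(s,t)=\int_0^1s^{1-a}t^a\,da$ is increasing in both arguments and homogeneous of degree one. Since $\theta(s,se^{-u})=s(1-e^{-u})/u$,
\begin{equation}\label{eq:theta}
\frac{s}{1+u}\le\theta(s,se^{-u})\le\frac{2s}{1+u},\qquad u\ge0.
\end{equation}

\subsection{Graph discretization}
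Let $1\le m\le n^{d+\alpha}$ be the sampling budget, and put $\mu=mh^\alpha\le N$.

\begin{assumption}[Graph structure]\label{ass}
The pairs $\{x,y\}$ are edges of $\G$ independently, with probabilities $Q_{xy}$. We have $Q_{xy}=1$ if $|x-y|=h$, and for some $\kappa\ge1$,
\[
\kappa^{-1}\min\{1,\mu\nu_{xy}\}\le Q_{xy}\le\kappa\min\{1,\mu\nu_{xy}\}.
\]
An edge has the unbiased weight $w_{xy}=\nu_{xy}/Q_{xy}$. Other pairs have $w_{xy}=0$.
\end{assumption}

The expected number of edges is $O(mN)$, and every edge satisfies
\begin{equation}\label{eq:w}
w_{xy}\ge\kappa^{-1}\max\{\nu_{xy},1/\mu\}.
\end{equation}

\begin{remark}
In~\cite[Section 3.3]{ZGD}, each node makes exactly $m$ draws from the normalized L\'evy kernel, in addition to its nearest-neighbor edges. That construction satisfies Assumption~\ref{ass} when the number of draws is instead Poisson with mean $m$. We treat only the model with independent edges.
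\end{remark}

Assumption~\ref{ass} is in force throughout. We fix a failure probability $\delta\in(0,1)$ and assume $n\ge n_0(d,\alpha,\kappa,\delta)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,\alpha,\kappa,\delta$, and $\asymp$ denotes equality up to such constants.

\subsection{First- and second-order dynamics}
For a positive probability vector $\rho$, let $f=\rho/\pi$ and $g=\log f$. The nonlocal Wasserstein gradient flow of the KL divergence is
\begin{equation}\label{eq:flow}
\partial_t\rho_x=\sum_y w_{xy}\,\theta(\rho_x,\rho_y)(g_y-g_x).
\end{equation}
The maximum of $f$ cannot increase and its minimum cannot decrease. Hence solutions are global and positive.

The linearization of~\eqref{eq:flow} at $\pi$ is $\dot\varphi+A\varphi=0$. The damped Hamiltonian flow of~\cite{ZGD} has the linearization $\ddot\varphi+\gamma\dot\varphi+A\varphi=0$. Here $A$ is the self-adjoint operator on $\ell^2(\pi)$ with quadratic form
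\[
\En(\varphi)=\sum_{\{x,y\}}w_{xy}\,\theta(\pi_x,\pi_y)(\varphi_x-\varphi_y)^2 .
\]
Its spectral gap and the worst-case gap are
\[
\lambda_1(V)=\min_{\varphi\ \mathrm{nonconstant}}\frac{\En(\varphi)}{\Var_\pi\varphi},
\qquad
\Lambda(L)=\inf_{V\in\Lip(L)}\lambda_1(V).
\]

\section{Convergence analysis}\label{sec:conv}
The results are stated in terms of
\begin{equation}\label{eq:K}
\begin{gathered}
L_*=(mh^{\alpha-d})^{1/(2d)}=(\mu N)^{1/(2d)},\qquad L_0=\frac{L_*}{\log^2n},\\
K=\min\bigl\{L,\ 1+\log m+(\mu L^\alpha)^{1/(d+\alpha)}\bigr\}.
\end{gathered}
\end{equation}
The extremal target is the double well
\[
V^L_x=L\min\{|x-a|,|x-b|\},\qquad
a=(\tfrac14,\tfrac12,\dots,\tfrac12),\quad b=(\tfrac34,\tfrac12,\dots,\tfrac12).
\]

\subsection{Spectral gap}

\begin{theorem}[Sharp worst-case gap]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(i)] With probability at least $1-\delta/2$, simultaneously for all $1\le L\le L_0$ and all $V\in\Lip(L)$,
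\[
\lambda_1(V)\ge cK^{d-1}L^{-d}.
\]
\item[(ii)] For $1\le L\le n$, we have $\mathbb E\,\lambda_1(V^L)\le CK^{d-1}L^{-d}$.
\end{enumerate}
Hence, for each $1\le L\le L_0$, we have $\Lambda(L)\asymp K^{d-1}L^{-d}$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}. The last assertion follows by Markov's inequality.
\end{proof}

The four terms in the definition of $K$ give four regimes:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c|c}
\text{order of }K&1&\log m&(\mu L^\alpha)^{1/(d+\alpha)}&L\\ \hline
\text{order of }\Lambda(L)&L^{-d}&(\log m)^{d-1}L^{-d}&
L^{-1}(\mu L^{-d})^{(d-1)/(d+\alpha)}&L^{-1}
\end{array}
\]
The complete graph belongs to the last regime. For fixed large $L$ and $h\to0$, a sparse graph matches its worst-case rate only if the budget is exponential in $L$, even though the weights are unbiased.

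The formula has a simple interpretation. A mode has width $1/L$, and a long edge carries mass into it if the edge lands within distance $K/L$. A long edge has weight about $1/\mu$, which is $m$ times smaller than the weight of a lattice edge. Local edges can therefore drain its endpoint up to height $\log m$ above the mode. In addition, a node within distance $(\mu L^\alpha)^{1/(d+\alpha)}/L$ has a good chance of having its own edge into the mode. The rate is the volume $(K/L)^d$ of the landing region, multiplied by the factor $1/K$ from~\eqref{eq:theta}.

\begin{corollary}[Optimal damping]
Let $1\le L\le L_0$, and let $r_1(\gamma,V)$ be the exponential decay rate of the linearized Hamiltonian flow on perturbations of zero mass. With probability at least $1-\delta$,
\[
\max_{\gamma>0}\ \inf_{V\in\Lip(L)}r_1(\gamma,V)\asymp K^{(d-1)/2}L^{-d/2},
\]
and the maximizing damping has the same order.
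\end{corollary}
\begin{proof}
As in~\cite{ZGD}, $r_1=\frac12\operatorname{Re}\bigl(\gamma-\sqrt{\gamma^2-4\lambda_1}\bigr)$. This is nondecreasing in $\lambda_1$. The maximum is therefore $\sqrt{\Lambda(L)}$, attained at $\gamma=2\sqrt{\Lambda(L)}$.
\end{proof}

\subsection{Continuous-time mixing}
We next consider the nonlinear flow~\eqref{eq:flow} far from equilibrium. Let $\chi^2(\rho\|\pi)=\Var_\pi f$, which bounds $D_{KL}(\rho\|\pi)$ from above. Define
\[
T_{\rm mix}(L,\varepsilon)=\inf\bigl\{t:\ \chi^2(\rho_t\|\pi)\le\varepsilon
\text{ for all }V\in\Lip(L)\text{ and all positive }\rho_0\bigr\}.
\]

\begin{theorem}[Global mixing]\label{thm:mix}
With probability at least $1-\delta/2$, for all $1\le L\le L_0$ and $0<\varepsilon\le1$,
\[
T_{\rm mix}(L,\varepsilon)\le CL^d\log(2/\varepsilon).
\]
There is also $\varepsilon_0=\varepsilon_0(d)>0$ such that, for each $L$ in this range, $T_{\rm mix}(L,\varepsilon_0)\ge cL^dK^{1-d}$ with probability at least $1-\delta/2$. Thus for fixed $m$ the mixing time is of order $L^d$, with constants that may depend on $m$.
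\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The larger gaps given by larger budgets also control the nonlinear flow, provided that $\rho_0/\pi$ is bounded above. Some modes may be almost empty initially. Let $J(\rho)=D_{KL}(\rho\|\pi)+D_{KL}(\pi\|\rho)$.

\begin{theorem}[Warm starts]\label{thm:warm}
On any finite connected weighted graph and for any positive target, if $0<\rho_0\le W\pi$, then
\[
J(\rho_t)\le e^{-c\lambda_1t/W}J(\rho_0),\qquad t\ge0,
\]
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\subsection{The Arrhenius regime}
The expected number of edges joining two distant modes of width $1/L$ is of order $(L_*/L)^{2d}$. For a fixed budget, exponential slowdown returns when such edges run out.

\begin{theorem}[Return of metastability]\label{thm:arr}
Fix $m$, and allow $c,C,n_0$ to depend on it. With probability at least $1-\delta$, for all $CL_*\log n\le L\le n$,
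\[
\exp\bigl(-C(\log n)^2L/L_*\bigr)\le\Lambda(L)\le\exp(-cL/L_*).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Conclusion}\label{sec:concl}
A sparse L\'evy graph removes the Arrhenius factor for all Lipschitz potentials at once, up to an explicit value of the Lipschitz constant. The results separate the roles of its parameters.

(i) With a fixed budget and $L\le L_0$, the worst-case gap and mixing time have orders $L^{-d}$ and $L^d$. These exponents do not depend on $\alpha$.

(ii) The L\'evy exponent determines how far this polynomial regime extends. For a fixed budget it ends at $L\approx h^{-(d-\alpha)/(2d)}$, up to logarithms.

(iii) A larger budget multiplies the worst-case gap by $K^{d-1}$. This gain is logarithmic in $m$ at first and polynomial later.

Several limitations remain. The constants depend on the dimension. The statement for the Hamiltonian flow concerns only its linearization. For growing budgets we have not determined the mixing time from arbitrary initial densities. Finally, the results do not bound the number of explicit time steps, which also depends on the largest eigenvalue of $A$.

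\appendix
\section{Proofs of theoretical results}\label{app}
Besides the scalar Chernoff, Bernstein and Hoeffding inequalities, we use two standard tools.

\begin{enumerate}
\item[(T1)] For independent centered vectors $X_i$ in a Hilbert space and $p\ge2$,
$\mathbb E\|\sum X_i\|^p\le C_p\,\mathbb E(\sum\|X_i\|^2)^{p/2}$. This follows from symmetrization and the Khintchine--Kahane inequality~\cite{LT}.
\item[(T2)] Let $X$ be a sum of independent positive semidefinite matrices of dimension at most $N$, each of norm at most $\beta$. If $\mathbb EX\succeq tI$, then $\mathbb P(\lambda_{\min}(X)\le t/2)\le Ne^{-t/(8\beta)}$. If $\mathbb EX\preceq tI$, then $\mathbb P(\lambda_{\max}(X)\ge e^2t)\le Ne^{-t/\beta}$. See~\cite{Tropp}.
\end{enumerate}
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$. To \emph{thin} a family of independent edges is to delete them independently so that each remains with a prescribed smaller probability.

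\subsection{Sparse graph estimates}\label{app:graph}

\paragraph{Two independent subgraphs.}
Let $\G_0$ contain all lattice edges, and each other pair independently with probability $Q_{xy}/2$. Independently, draw an \emph{arrow} $x\to z$ for each ordered pair, loops included, with probability $q=c_0\mu/N$. By~\eqref{eq:nu} and $\mu\le N$, we can fix $c_0\in(0,1)$ so that $q\le Q_{xz}/4$ for all $x\ne z$. We may then couple these objects with $\G$ so that $\G$ contains $\G_0$ and all arrows other than loops. Let $\deg(x)$ be the number of arrows leaving $x$ plus the number entering $x$.

We identify a dyadic cube $S$ with its set of nodes. Let $\varphi_S$ be the unweighted mean of $\varphi$ on $S$, and set
\[
\D_S(\varphi)=\sum_{\{x,y\}\in\G_0,\ x,y\in S}w_{xy}(\varphi_x-\varphi_y)^2 .
\]
Suppose that $S$ has side $r=\ell h$. Every pair in $S$ has $\nu_{xy}\ge\nu_S:=h^d(\sqrt d\,r)^{-d-\alpha}$. It therefore lies in $\G_0$ with probability at least $p_S=(2\kappa)^{-1}\min\{1,\mu\nu_S\}$, and then has weight at least $w_S=\kappa^{-1}\max\{\nu_S,1/\mu\}$. Note that
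\begin{equation}\label{eq:pw}
p_S\ge c\,\ell^{-d-\alpha},\qquad
p_Sw_S\ge c\,n^\alpha\ell^{-d-\alpha}=c\,r^{-\alpha}/|S|.
\end{equation}
For $\ell\ge2$, let $R(S)$ be the smallest number such that
$|\varphi_{S'}-\varphi_{S''}|\le R(S)\D_S(\varphi)^{1/2}$ for all $\varphi$ and all children $S',S''$ of $S$. Then also
\begin{equation}\label{eq:child}
|\varphi_{S'}-\varphi_S|\le R(S)\D_S(\varphi)^{1/2}.
\end{equation}
The first lemma is a multiscale resistance estimate in the spirit of~\cite{Berger,CS}.

\begin{lemma}[Resistance moments]\label{lem:res}
For every $p\ge2$ and every dyadic cube $S$ of side $\ell h\ge2h$,
\[
\|R(S)\|_{L^p}\le C_p\,n^{-\alpha/2}\ell^{-(d-\alpha)/2}.
\]
\end{lemma}

\begin{proof}
Let $a_j=n^{\alpha/2}\max\|R(S)\|_{L^p}$, with the maximum over cubes with $\ell=2^j$. Fix such a cube and two distinct children $S',S''$. Thin the edges between them to probability $p_S$, and call the indicators $\xi_{xy}$. Put $k=\sum\xi_{xy}$ and $\bar k=\mathbb Ek$. By~\eqref{eq:pw},
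\[
\bar k\ge c\,\ell^{d-\alpha},\qquad \bar kw_S\ge c\,n^\alpha\ell^{d-\alpha}.
\]
For $x\in S'$ and $y\in S''$, let $Y_{xy}(\varphi)=(\varphi_x-\varphi_{S'})-(\varphi_y-\varphi_{S''})$. These functionals sum to zero, so
\begin{equation}\label{eq:identity}
k(\varphi_{S'}-\varphi_{S''})=\sum\xi_{xy}(\varphi_x-\varphi_y)-Y(\varphi),
\qquad Y=\sum(\xi_{xy}-p_S)Y_{xy}.
\end{equation}
We measure them in the Hilbert norm dual to $(\D_{S'}+\D_{S''})^{1/2}$. This norm depends only on edges inside the children, so it is independent of $\xi$. Telescoping~\eqref{eq:child} shows that $\|Y_{xy}\|$ has $L^p$ norm at most $2n^{-\alpha/2}\sum_{i<j}a_i$.

Apply (T1) conditionally on the edges inside the children, and then Minkowski's inequality conditionally on $\xi$. Since $\sum(\xi_{xy}-p_S)^2\le k+\bar k$ and $\bar k\ge c$, we obtain
\[
(\mathbb E\|Y\|^p)^{1/p}\le C_p\,\bar k^{1/2}n^{-\alpha/2}\sum_{i<j}a_i .
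\]
If $k\ge\bar k/2$, then~\eqref{eq:identity} gives
\[
|\varphi_{S'}-\varphi_{S''}|\le\bigl((kw_S)^{-1/2}+2\|Y\|/\bar k\bigr)\D_S(\varphi)^{1/2}.
\]
The event $k<\bar k/2$ has probability at most $e^{-\bar k/8}$. On it, lattice paths give the same inequality with coefficient $(d\ell n^{-\alpha})^{1/2}$. Summing over the pairs of children yields
\[
a_j\le C_p2^{-j(d-\alpha)/2}\Bigl(1+\sum_{i<j}a_i\Bigr).
\]
Hence $1+\sum_{i\le j}a_i\le\prod_{i\ge1}(1+C_p2^{-i(d-\alpha)/2})$. The product is finite because $\alpha<d$, and the claim follows.
\end{proof}

Set
\[
\eta=\frac{\alpha(d-\alpha)}{8d},\qquad \tau=\frac{\eta}{d+\alpha}.
\]
There are $r^{-d}$ cubes of side $r$. Take $p\ge2(d+1)/\eta$ and use Markov's inequality and a union bound. With probability at least $1-\delta/4$, all dyadic cubes then satisfy
\begin{equation}\label{eq:R}
R(S)^2\le C\,r^{-\eta}/(Nr^{d-\alpha}).
\end{equation}
Let $Z$ be a dyadic cube, let $\beta_x\ge0$, and write $\beta(S)=\sum_{x\in S}\beta_x$. Telescoping~\eqref{eq:child} and using the triangle inequality over scales gives
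\begin{equation}\label{eq:tele}
\Bigl(\sum_{x\in Z}\beta_x(\varphi_x-\varphi_Z)^2\Bigr)^{1/2}
\le\D_Z(\varphi)^{1/2}\sum_r\ \max_{S\subset Z\text{ of side }r}\beta(S)^{1/2}R(S).
\end{equation}
With $\beta\equiv1$ and~\eqref{eq:R}, every dyadic cube $Z$ of side $r$ satisfies
\begin{equation}\label{eq:poinc}
\sum_{x\in Z}(\varphi_x-\varphi_Z)^2\le Cr^{\alpha/2}\D_Z(\varphi).
\end{equation}

\paragraph{Cells.}
A \emph{cell} $B$ is a dyadic cube of side $r_0$, where $1/(2L_0)<r_0\le1/L_0$. Let $B(x)$ be the cell containing $x$. Since $n^{(d-\alpha)/(2d)}\le L_*\le n$,
\begin{equation}\label{eq:cells}
|B|\ge c\log^4n,\qquad q|B|^2\ge c\log^8n,\qquad
r_0^{\alpha/2}\le Cn^{-\eta}\le Cm^{-\tau}.
\end{equation}
The next lemma controls the values of $\varphi$ at the endpoints of arrows. The factor $m^{-\tau}$ produces the term $\log m$ in $K$.

\begin{lemma}[Endpoint estimate]\label{lem:trace}
There is a set of \emph{good} nodes, determined by $\G_0$, which equals $\V$ if $m\ge n^{\alpha/2}$ and has the following properties. On~\eqref{eq:R}, outside an event of probability $o(1)$:
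\begin{enumerate}
\item[(a)] for any cells $B,B'$, at least $q|B|^2/8$ arrows lead from good nodes of $B$ to good nodes of $B'$;
\item[(b)] for every cell $B$ and every $\varphi$,
\[
\frac1\mu\sum_{x\in B\ \mathrm{good}}\deg(x)(\varphi_x-\varphi_B)^2\le Cm^{-\tau}\D_B(\varphi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff's inequality, with high probability all dyadic cubes satisfy
\begin{equation}\label{eq:deg}
\sum_{x\in S}\deg(x)\le C(\mu|S|+\log n).
\end{equation}
For $\beta_x=\deg(x)/\mu$, this and~\eqref{eq:R} give
\begin{equation}\label{eq:scale}
\beta(S)R(S)^2\le Cr^{\alpha/2}+\frac{Cn^\eta\log n}{m\,\ell^{d-\alpha}}.
\end{equation}
If $m\ge n^{\alpha/2}$, then $n^\eta\log n\le Cm^{1/2}$. Part (b) then follows from~\eqref{eq:tele} and~\eqref{eq:cells}, with all nodes good.

Suppose that $m<n^{\alpha/2}$. Then $\mu<n^{-\alpha/2}$ and $r_0\ge n^{-1/2}$. A \emph{block} is a dyadic cube with $\frac12n^{\alpha/(4d)}<\ell\le n^{\alpha/(4d)}$. Call $x$ good if
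\[
\sum_{S:\ x\in S\subset\operatorname{block}(x)}R(S)\le C_1n^{-\alpha/2}.
\]
By Lemma~\ref{lem:res}, this has probability at least $3/4$ when $C_1$ is large. Different blocks are independent, and a cell contains at least $n^{d/4}$ of them. By Hoeffding's inequality, with high probability at least half of every cell is good.

The expected total degree of a block is at most $2n^{-\alpha/4}$. Hence, with high probability, every block has total degree at most $C$. Therefore
\[
\sum_{x\in B\ \mathrm{good}}\beta_x(\varphi_x-\varphi_{\operatorname{block}(x)})^2
\le\frac{C}{\mu n^\alpha}\D_B(\varphi)=\frac Cm\D_B(\varphi).
\]
The difference $\varphi_{\operatorname{block}(x)}-\varphi_B$ involves only cubes larger than blocks, for which $\ell^{d-\alpha}\ge n^{2\eta}$. Telescoping over these scales with~\eqref{eq:scale} completes the proof of (b).

In both cases, condition on $\G_0$. The count in (a) is binomial with mean at least $q|B|^2/4$. Thus (a) follows from~\eqref{eq:cells} and a union bound.
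\end{proof}

\paragraph{Halos.}
Let $Z$ be a dyadic cube of side $r\ge r_0$. Let $s\le1$ be the largest dyadic number with
\begin{equation}\label{eq:s}
s^{d+\alpha}\le\mu r^d.
\end{equation}
Call $Z$ \emph{admissible} if $s/r\ge\frac\alpha8\log n$. Its \emph{halo} $H$ is then the dyadic cube of side $s$ that contains it. Let $n_z(B)$ be the number of arrows from the cell $B$ to the node $z$, and let $\omega=q|B|$ be its mean.

\begin{lemma}[Halo estimates]\label{lem:halo}
With high probability, every admissible $Z$ has the following properties.
\begin{enumerate}
\item[(a)] For every $\varphi$, we have $\sum_{y\in Z}(\varphi_y-\varphi_Z)^2\le Cr^\alpha\D_Z(\varphi)$.
\item[(b)] There are a set $H'\subset H$ and a choice of a $\G_0$-neighbor $y(z)\in Z$ for each $z\in H'$, such that no node is chosen more than $C(s/r)^d$ times. Moreover, $\sum_{z\in H'}n_z(B)\ge c\,\omega|H|$ for every cell $B$.
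\item[(c)] For all real numbers $t_B$,
\[
\sum_{z\in H}\Bigl(\sum_B(n_z(B)-\omega)t_B\Bigr)^2\le C\omega|H|\sum_Bt_B^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2N$ dyadic cubes, so failure probabilities of order $Ne^{-c\log^2n}$ suffice.

\textbf{(a)} Thin the edges in $Z$ to probability $p_Z$. On vectors of mean zero, the unweighted Laplacian of the thinned graph has expectation $p_Z|Z|\,I$. By~\eqref{eq:cells} and~\eqref{eq:s},
\[
p_Z|Z|\ge c\min\{|Z|,\mu r^{-\alpha}\}\ge c\min\{|Z|,(s/r)^{d+\alpha}\}\ge c\log^2n.
\]
Now apply (T2) with $\beta=2$, and then~\eqref{eq:pw}.

\textbf{(b)} For $z\in H\setminus Z$ and $y\in Z$, \eqref{eq:s} gives $\mu\nu_{zy}\ge c/|Z|$. Thin these edges to probability $c/|Z|$. Let $H'$ consist of the nodes $z$ that keep an edge, and use one such edge to define $y(z)$. Then $|H'|$ is binomial with mean at least $c|H|$. The thinned degree of each $y\in Z$ is binomial with mean at most $(s/r)^d$, and $(s/r)^d\ge c\log^2n$. Given $H'$, the sum $\sum_{z\in H'}n_z(B)$ is binomial with mean $\omega|H'|$, and $\omega|H|\ge q|B|^2$. Chernoff's inequality proves (b).

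\textbf{(c)} The vectors $v_z=(n_z(B)-\omega)_B$ are independent and centered, with covariance at most $\omega I$. With high probability, \eqref{eq:deg} holds and every entry of every $v_z$ is at most $C(1+\sqrt\omega)\log n$ in absolute value. There are $c_0\mu/\omega$ cells. For $\omega\ge1$ this gives
\[
\|v_z\|_2^2\le\beta:=C(1+\mu)\log^2n .
\]
For $\omega<1$ the same bound follows from $\|v_z\|_2^2\le\|v_z\|_\infty(\deg(z)+\mu)$.

The maximality of $s$ gives $s^d\ge c\min\{1,\mu r_0^d\}$, so $|B|s^d\ge c\log^4n$ by~\eqref{eq:cells}. Since $\omega|H|=c_0\mu|B|s^d$ and $\omega|H|\ge q|B|^2$, we get $\omega|H|\ge c(1+\mu)\log^4n$. Apply (T2) to $\sum_{z\in H}v_zv_z^\top\mathbf 1\{\|v_z\|_2^2\le\beta\}$ with $t=\omega|H|$.
\end{proof}

Let $\mathcal A$ be the event on which~\eqref{eq:R} and the conclusions of Lemmas~\ref{lem:trace} and~\ref{lem:halo} hold. Its probability is at least $1-\delta/2$, and it does not involve the target.

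\subsection{Lower bound on the spectral gap}\label{app:lower}
We work on $\mathcal A$. For $T\ge1$, define
\[
\theta_T(s,t)=\min\{\theta(s,t),\,T\min(s,t)\},
\]
and let $\En_T\le\En$ be the form obtained by replacing $\theta$ with $\theta_T$. In particular, $\En_1$ is the Metropolis form. Each $\theta_T$ is nondecreasing and homogeneous of degree one. Thus changing every $\pi_x$ by a factor of at most $F$ changes all these forms, and the variance, by a factor of at most $F$.

\begin{lemma}[Comparison with the complete graph]\label{lem:comp}
Suppose that $V$ oscillates by at most $\sqrt d$ on each cell, and that $1\le T\le em^\tau$. Then
\[
\frac1N\sum_{x,z}\theta_T(\pi_x,\pi_z)(\varphi_x-\varphi_z)^2\le C\En_T(\varphi).
\]
\end{lemma}

\begin{proof}
We may assume that $\pi$ takes a constant value $\pi_B$ on each cell. Then $\sum_B\pi_B\D_B\le\En_T$. The left side is at most
\[
\frac{3|B|^2}N\sum_{B,B'}\theta_T(\pi_B,\pi_{B'})(\varphi_B-\varphi_{B'})^2
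+6T\sum_x\pi_x(\varphi_x-\varphi_{B(x)})^2 .
\]
The second term is at most $C\En_T(\varphi)$ by~\eqref{eq:poinc} and~\eqref{eq:cells}. By Lemma~\ref{lem:trace}(a), the first is at most
\[
\frac C\mu\sum_{\substack{x\to z\\ x,z\ \mathrm{good}}}\theta_T(\pi_x,\pi_z)
\bigl[(\varphi_x-\varphi_z)^2+(\varphi_x-\varphi_{B(x)})^2+(\varphi_z-\varphi_{B(z)})^2\bigr].
\]
By~\eqref{eq:w}, the first square contributes at most $C\En_T(\varphi)$. By Lemma~\ref{lem:trace}(b), the other two contribute at most $CTm^{-\tau}\En_T(\varphi)$.
\end{proof}

Take $T=1$ and use $\min(\pi_x,\pi_z)\ge\pi_x\pi_z/\pi_{\max}$. This gives the analogue of the classical bound for the independence sampler~\cite{Liu}:
\begin{equation}\label{eq:liu}
\Var_\pi\varphi\le CN\pi_{\max}\,\En_1(\varphi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Normalize $V$ so that $\min V=V_{x_0}=0$. Since $Lr_0\le1$, Lemma~\ref{lem:comp} applies. Counting the nodes within distance $u/L$ of $x_0$ gives
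\begin{equation}\label{eq:vol}
\#\{z:V_z\le u\}\ge cN(u/L)^d,\qquad 1\le u\le L.
\end{equation}
Put $K_1=\min\{L,1+\log m\}$ and $K_2=\min\{L,(\mu L^\alpha)^{1/(d+\alpha)}\}$. Then $K\le K_1+K_2$.

\textbf{Step 1: The logarithmic term.}
Let $u=\min\{L,1+\tau\log m\}$ and $T=e^u$. If $V_z\le u$, then~\eqref{eq:theta} gives $\theta_T(\pi_x,\pi_z)\ge\pi_x/(1+u)$ for every $x$. Also $\sum_x\pi_x(\varphi_x-\varphi_z)^2\ge\Var_\pi\varphi$. Lemma~\ref{lem:comp} and~\eqref{eq:vol} yield
\[
\lambda_1(V)\ge cu^{d-1}L^{-d}\ge cK_1^{d-1}L^{-d}.
\]
If $K_2\le1+\log m$, then $K_2\le K_1$ and we are done.

\textbf{Step 2: Choice of the halo.}
Assume that $K_2>1+\log m$. Then $\mu L^\alpha\ge1$, that is, $m\ge(n/L)^\alpha$. This forces $m\ge n^{\alpha/2}$, since otherwise $L\le L_*<n^{1/2}$, a contradiction. Hence all nodes are good and $K_2\ge\frac\alpha2\log n$.

Let $Z\ni x_0$ be the dyadic cube of side $r\in[1/L,2/L)$. Then $s\asymp K_2/L$ and $s/r\ge K_2/4$, so $Z$ is admissible. Replace $V$ by its minimum on each cell, which changes $\lambda_1$ by a bounded factor. We have $V\le C$ on $Z$ and $V\le CK_2$ on $H$. By~\eqref{eq:theta} and~\eqref{eq:w}, every edge $\{x,z\}$ with $z\in H$ satisfies
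\begin{equation}\label{eq:edge}
\pi_x\le C\mu K_2\,w_{xz}\theta(\pi_x,\pi_z).
\end{equation}

\textbf{Step 3: Cancellation at the halo.}
Given $\varphi$, define
\[
X_z=\sum_Bn_z(B)\pi_B\varphi_B,\qquad
\Xi=\sum_{z\in H'}\sum_Bn_z(B)\pi_B\varphi_B^2 .
\]
Subtract a constant from $\varphi$ so that $\sum_{z\in H'}X_z=0$. By Lemma~\ref{lem:halo}(b),
\begin{equation}\label{eq:Xi}
\Xi\ge c\,\omega|H|\sum_B\pi_B\varphi_B^2\ge c\mu s^d\sum_x\pi_x\varphi_{B(x)}^2 .
\end{equation}
Since $X$ has mean zero on $H'$, subtracting a constant from it can only increase its sum of squares there. Lemma~\ref{lem:halo}(c) with $t_B=\pi_B\varphi_B$ therefore gives
\[
\sum_{z\in H'}X_z^2\le\sum_{z\in H'}\Bigl(X_z-\omega\sum_Bt_B\Bigr)^2
\le C\omega|H|\sum_B\pi_B^2\varphi_B^2\le C\pi_{\max}\Xi .
\]
Using $\sum_{z\in H'}X_z=0$ again,
\[
\Xi=\sum_{z\in H'}\sum_Bn_z(B)\pi_B\varphi_B(\varphi_B-\varphi_z)
+\sum_{z\in H'}X_z(\varphi_z-\varphi_Z).
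\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:two}
\Xi\le C\sum_{x\to z,\ z\in H'}\pi_x(\varphi_{B(x)}-\varphi_z)^2
+C\pi_{\max}\sum_{z\in H'}(\varphi_z-\varphi_Z)^2 .
\end{equation}

\textbf{Step 4: Energy bounds.}
In the first sum of~\eqref{eq:two}, insert $\varphi_x$. By~\eqref{eq:edge} and Lemma~\ref{lem:trace}(b), this sum is at most $C\mu K_2\En(\varphi)$. In the second sum, insert $\varphi_{y(z)}$. Since $\pi\asymp\pi_{\max}$ on $Z$, \eqref{eq:edge} and Lemma~\ref{lem:halo}(a),(b) bound the second term by
\[
C\mu K_2\En(\varphi)+C(s/r)^dr^\alpha\En(\varphi).
\]
By~\eqref{eq:s}, $(s/r)^dr^\alpha\le\mu$. Hence $\Xi\le C\mu K_2\En(\varphi)$. Together with~\eqref{eq:Xi} and~\eqref{eq:poinc}, this gives $\Var_\pi\varphi\le CK_2s^{-d}\En(\varphi)$. Thus $\lambda_1(V)\ge cK_2^{d-1}L^{-d}$, which completes the proof.
\end{proof}

\subsection{Upper bounds on the spectral gap}\label{app:upper}
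Let $V=V^L$ with $1\le L\le n$. Comparing the cubes of side $h$ around the nodes with spherical shells gives, for $i\ge0$ and each fixed $t>0$,
\begin{equation}\label{eq:shell}
\#\{i\le V<i+1\}\le C\frac N{L^d}(1+i)^{d-1},\qquad
\sum_xe^{-tV_x}\asymp\frac N{L^d},\qquad
\pi_x\asymp\frac{L^d}Ne^{-V_x}.
\end{equation}
Theorem~\ref{thm:gap}(ii) follows from the next lemma.

\begin{lemma}[Test function]\label{lem:test}
There is a function $\varphi:\V\to[0,1]$, depending on $\G$, such that $\Var_\pi\varphi\ge c(d)>0$ and $\mathbb E\,\En(\varphi)\le CK^{d-1}L^{-d}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A smooth profile.}
Let $\varphi^0$ equal $0$ where the first coordinate is at most $0.45$, equal $1$ where it is at least $0.55$, and be linear in between. Orient each pair as $e=(x,z)$ with $V_x\le V_z$, breaking ties in a fixed way. Call $z$ its upper endpoint, and write $\theta_e=\theta(\pi_x,\pi_z)$.

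Call $e$ \emph{critical} if $V_x\le L/10$ and $\varphi_x^0\ne\varphi_z^0$. A critical pair has length at least $1/10$, so $\nu_e\le C/N$ and $Q_e\le C\mu/N$. By~\eqref{eq:nu} and~\eqref{eq:shell},
\begin{equation}\label{eq:bg}
\sum_{e\ \text{not critical}}\nu_e\theta_e(\varphi_x^0-\varphi_z^0)^2\le CL^de^{-L/10}\le CL^{-d}.
\end{equation}

\textbf{Step 2: Correction at upper endpoints.}
Let $K_0=1+\log m+(\mu L^\alpha)^{1/(d+\alpha)}$ and $k_0=4\sqrt d\,K_0$. Put
\[
\sigma_z=\sum_{y\ne z}\nu_{zy}\theta(\pi_z,\pi_y).
\]
Call a critical pair \emph{cheap} if $V_z>k_0$ and $Q_e\sigma_z<\nu_e\theta_e$. This notion is deterministic. If $z$ is the upper endpoint of a cheap edge of $\G$, choose one such edge $e(z)=(x,z)$ and reset $\varphi_z=\varphi_x^0$. At all other nodes, put $\varphi=\varphi^0$.

The nodes within distance $\min\{\sqrt d/L,1/10\}$ of $a$ keep the value $0$, and those within this distance of $b$ keep the value $1$. Both sets have mass at least $c(d)$, which proves the variance bound.

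An edge with no reset endpoint is not cheap, and its energy is unchanged. An edge that contains a reset node $z$ and differs from $e(z)$ is charged to $z$. Any remaining edge equals $e(z)$ and has its lower endpoint unchanged, so its energy is zero. By independence, the expected charge at $z$ is at most $\sum_eQ_e\sigma_z$, summed over the cheap pairs with upper endpoint $z$. With~\eqref{eq:bg}, this gives
\begin{equation}\label{eq:cost}
\mathbb E\,\En(\varphi)\le CL^{-d}
+\sum_{\substack{e\ \text{critical}\\V_z\le k_0}}\nu_e\theta_e
+\sum_{\substack{e\ \text{critical}\\V_z>k_0}}\min\{\nu_e\theta_e,\,Q_e\sigma_z\}.
\end{equation}

\textbf{Step 3: Summation.}
By~\eqref{eq:theta} and $1+V_z\le(1+V_x)(1+V_z-V_x)$, every critical pair satisfies
\[
\nu_e\theta_e\le C\frac{L^d}{N^2}\,\frac{e^{-V_x/2}}{1+V_z}.
\]
Let $k=V_z>k_0$, and split $\sigma_z$ according to whether $V_y\ge k/2$. If $V_y<k/2$, then $|y-z|\ge k/(2L)$ and $\theta(\pi_z,\pi_y)\le4\pi_y/k$. Therefore
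\[
\mu\sigma_z\le C\frac{L^d}N\Bigl(me^{-k/2}+\frac{\mu L^\alpha}{k^{d+\alpha+1}}\Bigr)
\le C\frac{L^d}N\,\frac{(K_0/k)^{d+\alpha}}{1+k},
\]
where we used $m\le e^{k/4}$. In~\eqref{eq:cost}, apply $\min\{s,t\}\le s^{\alpha/(d+\alpha)}t^{d/(d+\alpha)}$ and sum over $x$ using~\eqref{eq:shell}. The two sums are then at most
\[
\frac CN\sum_z\frac{\min\{1,(K_0/(1+V_z))^d\}}{1+V_z}
\le\frac C{L^d}\sum_{1\le i\le1+\sqrt dL}i^{d-2}\min\{1,(K_0/i)^d\}.
\]
Since $d\ge2$, the last expression is at most $C\min\{L,K_0\}^{d-1}L^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arr}]
For the lower bound, work on $\mathcal A$ and replace $V$ by its minimum on each cell. This changes the gap by a factor of at most $e^{CLr_0}$. The new target has $N\pi_{\max}\le r_0^{-d}$. By~\eqref{eq:liu}, $\lambda_1(V)\ge cr_0^de^{-CLr_0}$, which implies the stated bound.

For the upper bound, let $U_a,U_b$ be the sets of nodes within distance $\zeta/L_*$ of $a,b$, where $\zeta\le1/8$ is a small constant. Since $L_*\le Cn^{1/2}$, each set has at most $CN(\zeta/L_*)^d$ nodes for large $n$. A path of one or two edges from $U_a$ to $U_b$ contains an edge of length at least $1/8$. Each such edge has probability at most $C\mu/N$, and each node has expected degree at most $Cm$. The expected number of these paths is therefore at most
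\[
Cm\,\mu N(\zeta/L_*)^{2d}=Cm\zeta^{2d}.
\]
Choose $\zeta$ small. With probability at least $1-\delta/2$, there is no such path and the total weight of $\G$ is at most $CNn^\alpha$.

Let $\varphi$ be the indicator of $U_b$ together with its neighbors in $\G$. An edge on which $\varphi$ changes has no endpoint in $U_a\cup U_b$. For $V=V^L$, \eqref{eq:shell} then gives $\En(\varphi)\le Cn^{d+\alpha}e^{-\zeta L/L_*}$. For $L\ge CL_*\log n$ we also have $\Var_\pi\varphi\ge\pi(U_a)\pi(U_b)\ge c$, and the polynomial factor is absorbed by the exponential.
\end{proof}

\subsection{Nonlinear convergence}\label{app:flow}
Since $\theta(f_x,f_y)(g_y-g_x)=f_y-f_x$, the flow~\eqref{eq:flow} can be written as
\begin{equation}\label{eq:lin}
\pi_x\partial_tf_x=\sum_yw_{xy}c_{xy}(t)(f_y-f_x),\qquad
c_{xy}=\frac{\theta(\pi_xf_x,\pi_yf_y)}{\theta(f_x,f_y)}\ge\min(\pi_x,\pi_y).
\end{equation}
Hence $M(t)=\sum_x\pi_xf_x^2=1+\chi^2(\rho_t\|\pi)$ satisfies $M'\le-2\En_1(f)$. We combine this with Nash-type inequalities, as in the spectral profile method~\cite{GMT}.

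\begin{proof}[Proof of Theorem~\ref{thm:mix}]
In Steps 1--3 we work on $\mathcal A$ and normalize $\min V=0$.

\textbf{Step 1: Initial smoothing.}
Summing~\eqref{eq:poinc} over the cubes of side $r$ gives
\[
\frac1N\sum_xf_x^2\le\frac{Cr^{\alpha/2}}N\D_\V(f)+Cr^{-d}\Bigl(\frac1N\sum_xf_x\Bigr)^2 .
\]
This extends to all $r\in(0,1]$, since for $r<h$ the last term alone suffices. We have $e^{-\sqrt dL}\le N\pi_x\le e^{\sqrt dL}$. Thus $M\le F(r^{\alpha/2}\En_1(f)+r^{-d})$ with $F=e^{CL}$. While $M\ge2F$, the choice $r^{-d}=M/(2F)$ gives
\[
M'\le-2\bigl(M/(2F)\bigr)^{1+\alpha/(2d)}.
\]
Integrating, we obtain $M(1)\le e^{CL}$ for every $\rho_0$.

\textbf{Step 2: An intermediate inequality.}
We claim that for $1\le u\le L$,
\begin{equation}\label{eq:super}
M\le C(L/u)^d\En_1(f)+\tfrac12e^{C_2u}.
\end{equation}
If $N\pi_{\max}\le(L/u)^d$, this follows from~\eqref{eq:liu}. Otherwise let $U=\{V\le u\}$. By~\eqref{eq:vol}, the unweighted mean of $f$ on $U$ satisfies
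$f_U\le e^u/(|U|\pi_{\max})\le Ce^u$.
For $x\notin U$ and $z\in U$, we have $\min(\pi_x,\pi_z)=\pi_x$. Lemma~\ref{lem:comp} and Jensen's inequality give
\[
\sum_{x\notin U}\pi_x(f_x-f_U)^2\le C(L/u)^d\En_1(f).
\]
Next, consider the dyadic cubes $Z$ of side $r\in[1/L,2/L)$ that meet $U$. On each of them $\pi$ is constant up to a bounded factor, and
$\pi(Z)\ge ce^{-u}\pi_{\max}NL^{-d}\ge ce^{-u}u^{-d}$.
By~\eqref{eq:poinc},
\[
\sum_{x\in U}\pi_xf_x^2\le C\En_1(f)+C\sum_Z\frac{\rho(Z)^2}{\pi(Z)}\le C\En_1(f)+Cu^de^u.
\]
These estimates prove~\eqref{eq:super}.

\textbf{Step 3: Decay.}
Let $u(t)=C_2^{-1}\log M(t)$. While $u(t)\ge1$, inequality~\eqref{eq:super} with parameter $\min\{u(t),L\}$ gives
\[
u'\le-c\min\{1,(u/L)^d\}.
\]
Since $u(1)\le CL$ and $\int_1^\infty u^{-d}\,du<\infty$, we have $M(t)\le e^{C_2}$ for $t\ge CL^d$. By~\eqref{eq:vol}, $N\pi_{\max}\le CL^d$. Thus~\eqref{eq:liu} gives $M'\le-cL^{-d}(M-1)$, and the upper bound follows.

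\textbf{Step 4: Lower bound.}
Take $V=V^L$ and the function $\varphi$ of Lemma~\ref{lem:test}. Let $v=\Var_\pi\varphi$ and $f_0=1+\frac12(\varphi-\sum_x\pi_x\varphi_x)$. Then $\frac12\le f_t\le\frac32$, so $c_{xy}\le3\theta(\pi_x,\pi_y)$. By~\eqref{eq:lin},
\[
\int_0^\infty\sum_{\{x,y\}}w_{xy}c_{xy}(f_x-f_y)^2\,dt\le\tfrac12\Var_\pi f_0=\frac v8 .
\]
Testing~\eqref{eq:lin} against $\varphi$ and using the Cauchy--Schwarz inequality gives
\[
\operatorname{Cov}_\pi(f_t,\varphi)\ge\frac v2-\Bigl(\frac{3tv\,\En(\varphi)}8\Bigr)^{1/2}.
\]
For $t\le v/(6\En(\varphi))$, the right side is at least $v/4$, so $\chi^2(\rho_t\|\pi)\ge v/16$. Lemma~\ref{lem:test} and Markov's inequality now give the lower bound. Finally, $\mu L^\alpha\le m$, so $K$ is bounded when $m$ is fixed.
\end{proof}

The functional $J$ in the last proof is suggested by its use for Fisher--Rao flows in~\cite{CCHHW}.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
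We have $J=\sum_x\pi_x(f_x-1)g_x$, and therefore
\[
-J'=\sum_{\{x,y\}}w_{xy}\theta(\rho_x,\rho_y)(g_x-g_y)\bigl(g_x-g_y+f_y^{-1}-f_x^{-1}\bigr).
\]
Let $\psi(u)=|u|(1-e^{-|u|})$. If $f_x\ge f_y$, then $\theta(\rho_x,\rho_y)\ge f_y\,\theta(\pi_x,\pi_y)$. Hence
\[
-J'\ge\sum_{\{x,y\}}w_{xy}\theta(\pi_x,\pi_y)\psi(g_x-g_y).
\]
Let $g^s=\max\{s,\min\{g,s+1\}\}$. For $u=g_x-g_y$, both $\psi(u)$ and $\int_{\mathbb R}(g_x^s-g_y^s)^2\,ds$ are within absolute constants of $\min\{u^2,|u|\}$. Apply the definition of $\lambda_1$ to $g^s$ and integrate over $s$. This gives
\[
-J'\ge c\lambda_1\sum_{x,y}\pi_x\pi_y\psi(g_x-g_y).
\]
The maximum principle gives $f\le W$ at all times, so
\[
J=\frac12\sum_{x,y}\pi_x\pi_y(f_x-f_y)(g_x-g_y)\le\frac W2\sum_{x,y}\pi_x\pi_y\psi(g_x-g_y).
\]
Thus $J'\le-c\lambda_1J/W$, and the theorem follows.
\end{proof}

\end{document}
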